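# Small-Noise Nonlinear Covariance Steering via Semidefinite Programming: Any Order of Accuracy and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear covariance steering has a lossless semidefinite relaxation in which consecutive time steps share only a mean and a covariance. This paper studies how many variables they must share when the system is nonlinear. The setting is local. The system is analytic and stays near a nominal trajectory with an invertible, controllable linearization. The initial deviation and the noise are bounded and of small size $\sigma$, and the moment constraints have small multipliers. For polynomial data and every even $D\ge4$, we show that one semidefinite program of size linear in the horizon, sharing the moments of degree at most $D$, has error $O(\sigma^D)$ per step and yields a deterministic feedback law. We then prove a converse for every time-invariant problem that is not linear-quadratic in suitable coordinates. For long horizons and all but finitely many ratios of noise to initial deviation, every stagewise convex program sharing that many variables has error $\Omega(\sigma^{24D})$, whatever the variables represent. For almost all small uncertainty levels, a lossless program must share a number of variables proportional to the horizon.

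## I. Introduction

Covariance control began with the stationary assignment problem of Hotz and Skelton [1]. The finite-horizon theory was developed in continuous time in [2], and convex programs for discrete-time systems followed in [3], [4]. Those programs optimize over the whole state history, so they grow quickly with the horizon.

A more economical formulation keeps the intermediate means and covariances as variables [5], [6]. Rapakoulias and Tsiotras [7] showed that this semidefinite program (SDP) stays lossless when constraints are added at every step. Consecutive steps share only $n(n+3)/2$ numbers, where $n$ is the state dimension, and the run times in [7] grow almost linearly with the horizon. Kumagai and Oguri [8] recently proved that, under chance constraints, affine policies gain nothing from memory.

These results concern linear systems. The quadrotor example of [7] is linearized, with an extra noise term standing in for the error. Other approaches use repeated linearization [9], convex bounds on the nonlinear error [10], sigma points and higher moments [11], [12], or Gaussian mixtures [13]. Systems with exact linear liftings are characterized in [14]. General moment relaxations of control problems are also available [15], [16], with convergence rates as their degree tends to infinity [17]. To our knowledge, none of these works determines the accuracy attainable for a nonlinear system with a given number of shared variables. We call this number the *width* of a program.

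This paper makes two contributions, both under the local assumptions of Section II. Put
$$r_D=\binom{n+D}{n}-1 .$$
First, for polynomial data and even $D\ge4$, a moment SDP of width $r_D$ is accurate to order $D$ in the size of the uncertainty, with an error per step independent of the horizon. For a fixed horizon, a regression recovers a deterministic controller with the same order of accuracy in the Lagrangian cost. Second, consider any time-invariant problem that is not linear-quadratic in suitable coordinates. For long horizons and generic noise ratios, no convex program of the same width improves the order by more than a factor of 24. This lower bound holds for one fixed initial law and allows arbitrary convex constraints within each step. It also shows that lossless programs generically need width proportional to the horizon.

Several ideas are borrowed. The relaxation is of the type studied in [16], and Taylor expansion of value functions goes back to Al'brekht [18]. Lie algebras were used to rule out finite-dimensional filters in [19]. The maximality of quadratic Hamiltonians is classical [20] and also underlies [21]. The rank-increase argument comes from accessibility theory [22]. Mixed second derivatives were used for communication bounds in [23], and the Borsuk–Ulam theorem for approximation bounds in [24].

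## II. Problem Statement

Consider the system
$$x_{k+1}=F_k(x_k,u_k,\varepsilon w_k),\qquad x_0=\sigma\xi,\qquad k=0,\dots,N-1, \tag{1}$$
where $x_k\in\mathbb R^n$ and $u_k$ are deviations from a nominal trajectory. The vectors $\xi,w_0,w_1,\dots$ are independent, have zero mean, and are bounded by a common constant. The vector $\xi$ has a density. Truncated Gaussians are an example.

The cost is $J=\mathbb E[\sum_{k<N}c_k(x_k,u_k)+c_N(x_N)]$. The quantities to be steered are the *statistics* $\mathbb E\,\varphi_k(x_k)\in\mathbb R^d$. In standard covariance steering, $\varphi_k$ lists the monomials of degrees one and two. Let $\mathcal V_k$ be the span of $1$ and the components of $\varphi_k$. We write $O_j$ for terms vanishing to order $j$ at the origin. The following assumptions hold throughout, with bounds independent of $k$ and $N$.

**(A1)** The functions $F_k,c_k,\varphi_k$ are real analytic and extend to uniformly bounded holomorphic functions on a fixed complex ball about the origin. Moreover,
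$$F_k(x,u,0)=A_kx+B_ku+O_2,\qquad c_k=\tfrac12x^\top Q_kx+\tfrac12u^\top R_ku+O_3,$$
and $c_N=\frac12x^\top Q_Nx+O_3$, with $Q_k,R_k$ uniformly positive definite.

**(A2)** Each $A_k$ is invertible and each $B_k$ has full column rank. For some $\ell$, the $\ell$-step reachability Gramians are uniformly positive definite.

**(A3)** Every polynomial of degree at most two is the second-order Taylor polynomial at $0$ of an element of $\mathcal V_k$.

Assumption (A3) allows moments in any coordinates, together with further features such as higher moments.

A policy is *admissible* if it is causal, possibly randomized, and keeps $|(x_k,u_k)|\le\rho$ almost surely. We treat constraints on the statistics through their multipliers $\lambda_k$, which we call *prices*:
$$g(\lambda)=\inf_{\text{admissible}}\Big\{J+\sum_{k=1}^N\lambda_k^\top\mathbb E\,\varphi_k(x_k)\Big\},\qquad |\lambda|_\infty:=\max_k|\lambda_k|\le\eta . \tag{2}$$
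Here $\rho$ is small, $\eta\le\rho$ is small depending on $\rho$, and $0<\sigma\le\eta$, $0\le\varepsilon\le\eta$. Neither $\rho$ nor $\eta$ depends on $N$.

**Definition 1.** A *stagewise convex program* has the form
$$\tilde g(\lambda)=\inf\sum_{k=0}^{N-1}\big(t_k+\lambda_{k+1}^\top\theta_{k+1}(b_{k+1})\big)\quad\text{such that}\quad (s_k,s_{k+1},b_{k+1},t_k)\in\mathcal C_k .$$
Here $s_k\in\mathbb R^{m_k}$, $m_0=m_N=0$, and the $\theta_k$ are fixed smooth diffeomorphisms of $\mathbb R^d$. The convex sets $\mathcal C_k$ may depend on everything except $\lambda$. The *width* is $\max_km_k$. The *loss* is $\sup_{|\lambda|_\infty\le\eta}|g(\lambda)-\tilde g(\lambda)|$, and the program is *lossless* if its loss is zero.

Variables used within a single step can be projected out, so their number is unrestricted. The maps $\theta_k$ allow a program to be convex in central moments, as in [7], instead of raw moments. A program that gives the optimal cost within $\delta$ for all prescribed values of the statistics has loss at most $\delta$.

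Let $P_k$ and $K_k$ be the Riccati matrices and optimal gains of the linearized problem, and put $|x|_k^2=x^*P_kx$. By (A1) and (A2), these norms are uniformly equivalent to the Euclidean norm. The Riccati equation shows that $\bar A_k=A_k+B_kK_k$ satisfies $|\bar A_kx|_{k+1}\le\gamma_0|x|_k$ for some fixed $\gamma_0<1$. The letters $c,C$ denote positive constants that may change between lines.

**Lemma 1.** *There are functions $U_k(x)$, $\pi_k(x)$ and symmetric matrices $H_k(x,u)$, holomorphic in $(x,u,\lambda,\varepsilon)$ on a neighborhood of zero whose size is independent of $N$, such that $U_N=c_N$ and*
$$\Delta_k:=c_k+\mathbb E\big[(U_{k+1}+\lambda_{k+1}^\top\varphi_{k+1})(F_k)\big]-U_k=(u-\pi_k)^\top H_k(u-\pi_k). \tag{3}$$
*The functions $U_k-U_k(0)$, $\pi_k$, $H_k$ are uniformly bounded, and $|\pi_k(0)|\le C(|\lambda|_\infty+|\varepsilon|)$. For real arguments they are real, $H_k\succeq2aI$, and $x\mapsto F_k(x,\pi_k(x),\varepsilon w)$ is a $\gamma$-contraction from $|\cdot|_k$ to $|\cdot|_{k+1}$ for all $w$ within the noise bound. Here $a>0$ and $\gamma<1$ are fixed.*

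*Proof.* Rescale $x$ and $u$ by a small factor $t$, divide the costs by $t^2$, and take $|\lambda|_\infty,|\varepsilon|\le t^2$. On bounded complex sets, the rescaled problem differs from the linear-quadratic one by $O(t)$, apart from additive constants.

We show by backward induction that
$$U_k=\text{const}+\tfrac12x^\top P_kx+h_k,\qquad h_k(0)=0,\qquad |h_k|\le\sqrt t\ \text{ on } \{|x|_k<1\}.$$
This holds for $k=N$. Write $u=K_kx+v$, with $v$ in a fixed ball small enough that the next state has norm at most $(1+\gamma_0)/2$. Up to a constant, the function to be minimized is
$$\tfrac12x^\top P_kx+\tfrac12v^\top(R_k+B_k^\top P_{k+1}B_k)v+h_{k+1}(\bar A_kx+B_kv)+O(t).$$
Cauchy's estimates and the contraction principle give a unique critical point in the ball of half that radius. It is holomorphic, real for real arguments, and $O(\sqrt t)$. It defines $\pi_k$, and the critical value defines $U_k$. Thus $h_k=h_{k+1}(\bar A_kx)+O(t)$. Schwarz's lemma gives $|h_k|\le\gamma_0\sqrt t+Ct\le\sqrt t$ for small $t$.

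On smaller balls, the Hessian in $u$ is $R_k+B_k^\top P_{k+1}B_k+O(\sqrt t)$, and the closed-loop Jacobian is $\bar A_k+O(\sqrt t)$. The first fact gives (3) by Taylor's formula, and the second gives the contraction. Finally, $\pi_k(0)=0$ when $(\lambda,\varepsilon)=0$, so Schwarz's lemma in these parameters bounds $\pi_k(0)$. ∎

The feedback $\pi_k$ keeps $|(x_k,u_k)|\le C\eta\le\rho/2$, so it is admissible. By (3), the priced cost of any admissible policy equals
$$\mathbb E\,U_0(\sigma\xi)+\sum_k\mathbb E\,\Delta_k(x_k,u_k). \tag{4}$$
Hence $\pi_k$ is optimal, and $g(\lambda)=\mathbb E\,U_0(\sigma\xi)$ is analytic in $(\lambda,\sigma,\varepsilon)$.

## III. Covariance Steering to Any Order

Suppose that $F_k,c_k,\varphi_k$ are polynomials of bounded degree. Fix an even $D\ge4$ and write $y=(x,u)$. The decision variables are linear functionals $L_k$ on polynomials in $y$ of degree at most $2M$. With $\mathbb E$ acting on $w_k$, consider
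$$\min\ \sum_{k=0}^{N-1}L_k\big(c_k+\lambda_{k+1}^\top\mathbb E\,\varphi_{k+1}(F_k)\big)+L_{N-1}\big(\mathbb E\,c_N(F_{N-1})\big) \tag{5a}$$
such that, for all polynomials $f$ of the permitted degrees and all $1\le|\alpha|\le D$,
$$L_k(1)=1,\qquad L_k(f^2)\ge0,\qquad L_k\big((\rho^2-|y|^2)f^2\big)\ge0, \tag{5b}$$
$$L_0(x^\alpha)=\mathbb E\,x_0^\alpha,\qquad L_{k+1}(x^\alpha)=L_k(\mathbb E\,F_k^\alpha)\quad(k\le N-2). \tag{5c}$$
This SDP has two linear matrix inequalities per step and width $r_D$.

**Theorem 1.** *For polynomial data and even $D\ge4$, there are $\rho,\eta,M,C$, independent of $N,\sigma,\varepsilon$, such that the optimal value of (5) satisfies*
$$0\le g(\lambda)-\tilde g(\lambda)\le C(\sigma^D+N\varepsilon^D)\qquad\text{for all }|\lambda|_\infty\le\eta .$$

*Proof.* For later use, append to $\varphi_k$ all monomials of degree at most $D$. This only enlarges the set of prices. Every admissible policy gives a feasible point of (5), so $\tilde g\le g$.

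For a polynomial $f$, write $f\succeq0$ if $f=f_0+(\rho^2-|y|^2)f_1$, where $f_0,f_1$ are sums of squares. All degrees below are bounded in terms of $D$ and the degree of the data. For a fixed large $M$, each such relation therefore implies $L_k(f)\ge0$. The constants $C$ below do not depend on $\rho$.

*Step 1: elementary inequalities.* Fix $\lambda$. Let $\bar x_0=0$ and $\bar x_{k+1}=F_k(\bar x_k,\pi_k(\bar x_k),0)$. Let $\hat\pi_k$ be the Taylor polynomial of $\pi_k$ of degree $D$ at $\bar x_k$. At step $k$, put
$$z=x-\bar x_k,\qquad v=u-\hat\pi_k(x),\qquad\zeta=(z,v,\varepsilon).$$
The change of variables $y\mapsto(z,v)$ and its inverse are polynomial with bounded coefficients. Each component of $\zeta$ has constant term $O(\rho)$, so Cauchy–Schwarz and $y^{2\alpha}\preceq|y|^{2|\alpha|}\preceq\rho^{2|\alpha|}$ give $|\zeta|^2\preceq C\rho^2$.

Say that a polynomial has *order $j$* if it is a combination, with bounded coefficients, of monomials in $\zeta$ of degree at least $j$. Then
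$$\pm e\preceq C|\zeta|^D\ \text{ for $e$ of order }D,\qquad \pm e\preceq C\rho|\zeta|^D\ \text{ for $e$ of order }D+1. \tag{6}$$
To see this, split each monomial as $\zeta^\alpha\zeta^\beta$ with $|\alpha|=D/2$. Then use $\pm2\zeta^\alpha\zeta^\beta\preceq t\zeta^{2\alpha}+t^{-1}\zeta^{2\beta}$, with $t=1$ or $t=\rho$, and $|\zeta|^2\preceq C\rho^2$.

For sums of squares $f_1,f_2$ and any $t>0$, we also have
$$(f_1+f_2)^{D/2}\preceq(1+t)f_1^{D/2}+C_tf_2^{D/2}. \tag{7}$$
Indeed, the corresponding scalar inequality holds on the positive quadrant. A univariate polynomial that is nonnegative on $[0,\infty)$ has the form $q_0(s)+sq_1(s)$, with $q_0,q_1$ sums of squares and neither term exceeding its degree. Homogenizing and substituting $f_1,f_2$ gives (7).

*Step 2: contraction.* The polynomial $z^+=F_k-\bar x_{k+1}$ has order one. By Lemma 1, the square of the $|\cdot|_{k+1}$ norm of its linear part is at most $\gamma_1|z|_k^2+C(|v|^2+\varepsilon^2)$ as a quadratic form, for some $\gamma_1<1$. The remaining terms of $|z^+|_{k+1}^D$ have order $D+1$. For small $\rho$, (6) and (7) give
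$$\mathbb E|z^+|_{k+1}^D\preceq\gamma_2|z|_k^D+C(|v|^D+\varepsilon^D),\qquad\gamma_2<1. \tag{8}$$

*Step 3: the Bellman inequality.* For $k<N$, let $T_k$ be the Taylor polynomial of $U_k$ of degree $D-1$ at $\bar x_k$, and let $T_N=c_N$. Define
$$E_k=c_k+\mathbb E\big[(T_{k+1}+\lambda_{k+1}^\top\varphi_{k+1})(F_k)\big]-T_k .$$
By (3), $\Delta_k=a|u-\pi_k|^2+|f|^2$, where $f=(H_k-aI)^{1/2}(u-\pi_k)$. Let $\hat f$ be the Taylor polynomial of $f$ of degree $D$ in $(z,v)$. Its coefficients are bounded, and $a|v|^2+|\hat f|^2$ agrees with $\Delta_k$ through degree $D$. Also,
$$E_k-\Delta_k=(U_k-T_k)(x)-\mathbb E\big[(U_{k+1}-T_{k+1})(F_k)\big].$$
Each $U_j-T_j$ vanishes to order $D$ at $\bar x_j$, and $z^+$ has order one. The Taylor coefficients of degree $j<D$ in $(z,v)$ of the right side are therefore $O(\varepsilon^{D-j})$. Hence $E_k-a|v|^2-|\hat f|^2$ has order $D$, and
$$E_k\succeq a|v|^2-C\big(|z|_k^D+|v|^D+\varepsilon^D\big).$$

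Put $W_k=T_k-\Gamma|x-\bar x_k|_k^D$ for $k<N$, and $W_N=c_N$. Choose $\Gamma$ so that $\Gamma(1-\gamma_2)$ exceeds the last constant $C$ by one. Since $D\ge4$, we have $|v|^D\preceq C\rho^2|v|^2$. For small $\rho$, (8) now yields
$$c_k+\mathbb E\big[(W_{k+1}+\lambda_{k+1}^\top\varphi_{k+1})(F_k)\big]-W_k\succeq\tfrac a2|v|^2+|z|_k^D-C\varepsilon^D .$$

Apply $L_k$ and sum over $k$. The intermediate $W_k$ have degree at most $D$, so they cancel by (5c). Moreover, $\mathbb E\,W_0(x_0)\ge g(\lambda)-C\sigma^D$. The objective of every feasible point is therefore at least
$$g(\lambda)+\sum_kL_k\big(\tfrac a2|v|^2+|z|_k^D\big)-C(\sigma^D+N\varepsilon^D). \tag{9}$$
The middle term is nonnegative, which proves the theorem. ∎

The gain in [7] is the regression coefficient of $u_k$ on $x_k$. The same construction works here. Put $\delta=\sigma^D+\varepsilon^D$, and let $\tilde\pi_k$ minimize
$$L_k\big(|u-\pi(x)|^2\big)+\delta\|\pi\|^2 \tag{10}$$
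over polynomial maps $\pi$ of degree at most $D/2$. Here $\|\pi\|$ is the Euclidean norm of the coefficients.

**Theorem 2.** *In the setting of Theorem 1, fix $N$ and let $|\lambda|_\infty\le\eta/2$. Let $(L_k)$ be feasible for (5), with objective at most $g(\lambda)$. For small $\sigma$ and $\varepsilon$, the feedback $u_k=\tilde\pi_k(x_k)$ is admissible and has priced cost at most $g(\lambda)+C_N\delta$. Its statistics are within $C_N\sqrt\delta$ of the optimal ones.*

*Proof.* Constants may now depend on $N$. By (9), $L_k(|v|^2+|z|_k^D)\le C\delta$. Let $\pi_k^\circ$ be the Taylor polynomial of $\pi_k$ of degree $D/2$ at $\bar x_k$. As in (6), $|\hat\pi_k-\pi^\circ_k|^2\preceq C|z|_k^D$, so (10) is at most $C\delta$ at $\pi_k^\circ$. It follows that $q_k=\tilde\pi_k-\pi_k^\circ$ satisfies
$$\|q_k\|\le C,\qquad L_k(|q_k|^2)\le C\delta .$$

Let $x_k^\star$ be the optimal state. We claim that $\mathbb E|q_k(x^\star_k)|^2\le C\delta$. For $k=0$ this follows from (5c). For the other times, add $t\sum_{k=1}^{N-1}|q_k(x_k)|^2$ to the cost. For a small constant $t>0$, this is a permitted change of prices, so Theorem 1 bounds the new optimal value by $g(\lambda)+C\delta$. By (4), the new optimal process $(x',u')$ satisfies
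$$\mathbb E|q_k(x_k')|^2+\mathbb E|u_k'-\pi_k(x_k')|^2\le C\delta .$$
Drive both processes with the same $\xi$ and noise. Lipschitz continuity and induction give $\mathbb E|x'_k-x^\star_k|^2\le C\delta$, which proves the claim.

Since $|x_k^\star-\bar x_k|\le C(\sigma+\varepsilon)$ almost surely, we obtain
$$\mathbb E|(\tilde\pi_k-\pi_k)(x^\star_k)|^2\le C\delta,\qquad|(\tilde\pi_k-\pi_k)(\bar x_k)|\le C(\sigma+\varepsilon).$$
The second bound keeps the state $\tilde x_k$ under $\tilde\pi$ within $C(\sigma+\varepsilon)$ of $\bar x_k$, so the policy is admissible. The first gives $\mathbb E|\tilde x_k-x_k^\star|^2\le C\delta$ by the same induction. This bounds the statistics and gives $\mathbb E|(\tilde\pi_k-\pi_k)(\tilde x_k)|^2\le C\delta$. The cost bound follows from (3) and (4). ∎

**Remark.** Suppose that convex constraints $\mathbb E\,\varphi_k(x_k)\in\mathcal K_k$ are imposed and that the optimum, of cost $J^\star$, has a Lagrange multiplier with $|\lambda|_\infty\le\eta/2$. Add these constraints to (5) and omit the prices. The resulting SDP is a relaxation, and Theorem 1 at $\lambda$ shows that its value is at least $J^\star-C(\sigma^D+N\varepsilon^D)$. Its solutions have priced objective at most $g(\lambda)$, so Theorem 2 applies without knowledge of $\lambda$. Positive semidefinite multipliers on second moments, such as those of tube constraints, may have any fixed bound, because they can be moved into $Q_k$.

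**Remark.** For analytic data, let $L_k$ range over probability measures on the ball. The proofs then hold with pointwise inequalities in place of $\succeq$ and Taylor's remainder bound in place of (6). This gives a convex program with the same width and accuracy.

## IV. Linear and Nonlinear Problems

A lower bound must exclude problems that are linear-quadratic in other coordinates.

**Definition 2.** A *window* $I$ is a set of $\ell+2$ consecutive times. It is *linear* if there are analytic maps $\chi_k(x)=x+O_2$, $\nu_k(x,u)=u+O_2$ and functions $S_k(x)=O_3$ with the following properties near the origin. For $k\in I$, the space $\mathcal V_k$ consists of the polynomials of degree at most two in $\chi_k$. For $k,k+1\in I$ and $x^+=F_k(x,u,0)$,
$$\chi_{k+1}(x^+)=A_k\chi_k+B_k\nu_k, \tag{11a}$$
$$c_k=\tfrac12\chi_k^\top Q_k\chi_k+\tfrac12\nu_k^\top R_k\nu_k+S_k(x)-S_{k+1}(x^+). \tag{11b}$$
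Otherwise the window is *nonlinear*.

**Remark.** If all windows are linear, their transformations agree. Indeed, a second choice of $\chi_k$ and the squares of its components are at most quadratic in the first choice. It is therefore affine in the first, and hence equal to it. Then (11a) determines $\nu_k$. On the $\ell$ steps shared by adjacent windows, the difference of the two choices of $S_k$ is constant along all trajectories, so it vanishes by controllability. The terms $S_k$ thus telescope. If the noise is additive in the new coordinates and $c_N-S_N$ is quadratic in them, the SDP of [7] is lossless there, with width $r_2=n(n+3)/2$.

To study nonlinear windows, set $\lambda=0$ and $\varepsilon=0$. The first-order optimality conditions are
$$x^+=F_k,\qquad \nabla_uc_k+(\partial_uF_k)^\top p^+=0,\qquad p=\nabla_xc_k+(\partial_xF_k)^\top p^+. \tag{12}$$
Since $A_k$ and $R_k$ are invertible, they define an analytic map $\Psi_k:(x^+,p^+)\mapsto(x,p)$ fixing the origin. They also imply
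$$p^\top dx-(p^+)^\top dx^+=dc_k, \tag{13}$$
so $\Psi_k$ is a symplectic diffeomorphism. We use these maps to identify the phase spaces at different times. Let $\mathfrak g_I$ be the Lie algebra of analytic germs, under the Poisson bracket, generated by the functions $W(x_k)$ with $W\in\mathcal V_k$ and $k\in I$.

If $j-i\ge\ell$, then $(x_i,x_j)$ are local coordinates on phase space. To see this, note that the linearization of (12) gives
$$p_i^\top x_i-p_j^\top x_j=\sum_{k=i}^{j-1}\big(x_k^\top Q_kx_k+u_k^\top R_ku_k\big).$$
Thus $x_i=x_j=0$ forces all states and inputs to vanish, and controllability then forces $p_j=0$.

We use three standard facts [25]. Quadratic forms on phase space form the simple Lie algebra $\mathfrak{sp}(2n,\mathbb R)$. It acts irreducibly on the homogeneous polynomials of each degree. Its finite-dimensional representations are completely reducible.

**Theorem 3.** *If $I$ is nonlinear, then every Taylor polynomial at the origin of phase space, of any degree, is that of an element of $\mathfrak g_I$.*

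*Proof.* Let $G_j$ be the space of degree-$j$ terms of those elements of $\mathfrak g_I$ that vanish to order $j$. The first and last states of the window are coordinates. By (A3), $G_0$ and $G_1$ are therefore full. In suitable linear canonical coordinates $(q,p)$, the space $G_2$ contains all forms $q^\top Sq$ and $p^\top S'p$ with $S,S'$ symmetric. Their brackets are $4q^\top SS'p$. Products of symmetric matrices span all matrices, so $G_2$ is full.

By irreducibility, every $G_j$ is either zero or full. If $G_j\ne0$ for some $j\ge3$, brackets with $G_1$ show that $G_3$ is full. The identity $\{q_1^j,q_1^2p_1\}=jq_1^{j+1}$ then shows that every $G_j$ is full, which gives the conclusion.

It remains to show that $I$ is linear if $G_j=0$ for all $j\ge3$. By analyticity, each element of $\mathfrak g_I$ is then determined by its second-order Taylor polynomial. The elements vanishing to second order form a copy $\mathfrak s$ of $\mathfrak{sp}(2n,\mathbb R)$. Complete reducibility gives a decomposition into $\mathfrak s$-modules,
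$$\mathfrak g_I=\mathbb R\oplus\mathfrak s\oplus\mathcal E,$$
where the differential at zero maps $\mathcal E$ isomorphically onto the linear forms. Since $\mathcal E=\{\mathfrak s,\mathcal E\}$, its elements vanish at the origin.

The weights of $\mathcal E$ are $\pm e_i$. Those of its exterior square are $0$ and $\pm e_i\pm e_j$ with $i\ne j$. The irreducible modules $\mathcal E$ and $\mathfrak s$ contain the weights $e_1$ and $2e_1$, respectively, so neither is an image of this exterior square. Hence $\{\mathcal E,\mathcal E\}\subset\mathbb R$.

A basis of $\mathcal E$ thus gives coordinates with constant brackets. For $h\in\mathfrak s$, the inclusion $\{h,\mathcal E\}\subset\mathcal E$ says that the partial derivatives of $h$ are linear in these coordinates. By dimension, $\mathfrak g_I$ consists of all polynomials of degree at most two in them.

Fix $k\in I$. Let $z$ and $\hat p$ have components in $\mathcal E$ and the same differentials at zero as $x_k$ and $p_k$. These are canonical coordinates. By (A3), an element of $\mathcal V_k$ has the same second-order Taylor polynomial as $z_i^2$, and so it equals $z_i^2$. Therefore $z$ depends only on $x_k$, and we write $z=\chi_k(x_k)$. Every element of $\mathcal V_k$ is a function of $z$ alone and is at most quadratic in $(z,\hat p)$. By (A3), $\mathcal V_k$ has the required form.

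The form $p^\top dx-\hat p^\top dz$ is closed, has no $dp$ component, and vanishes to second order. It therefore equals $dS_k(x)$ with $S_k=O_3$. The coordinates $(z,\hat p)$ at times $k$ and $k+1$ are two bases of $\mathcal E$. They are related linearly, and hence by the linearization of (12):
$$z^+=A_kz+B_k\nu,\qquad R_k\nu+B_k^\top\hat p^+=0,\qquad\hat p=Q_kz+A_k^\top\hat p^+ .$$
Since $B_k$ has full column rank, the first equation expresses $\nu$ as a function $u+O_2$ of $(x,u)$. For the same reason, $(x,u)$ ranges over a neighborhood of zero in (12). This proves (11a). Subtracting from (13) the corresponding identity for the linear equations proves (11b). ∎

## V. Lower Bounds on the Width

Fix $N$ and a time $k$. Call $\lambda_1,\dots,\lambda_k$ the *past* prices and the others the *future* prices. Constants in this section may depend on $N$. We first show that the shared variables must carry the interaction between these two groups.

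**Lemma 2.** *Fix $\lambda^\star$ with $|\lambda^\star|_\infty<\eta$. Let $\tau$ be the $(m+1)$-th largest singular value of the past–future block of $\nabla^2g(\lambda^\star)$. Every stagewise convex program with $m_k\le m$ has loss at least $c\tau^3$, where $c>0$ is independent of $\sigma$, $\varepsilon$ and the sets $\mathcal C_j$.*

*Proof.* The derivatives of $g$ up to order four are bounded uniformly in $\sigma$ and $\varepsilon$. Assume $\tau>0$, and let $\delta$ exceed the loss. We may assume that $\delta$ is small.

Write $f(Z,\lambda)$ for the objective of a feasible point $Z$. Then $f(Z,\lambda)\ge g(\lambda)-\delta$ for all permitted $\lambda$. If also $f(Z,\lambda)\le g(\lambda)+C\delta$ at some $\lambda$ near $\lambda^\star$, comparison with prices at distance $\sqrt\delta$ gives
$$|\theta(b(Z))-\nabla g(\lambda)|\le C\sqrt\delta . \tag{14}$$

Choose an $(m+1)$-dimensional space of future directions on which the mixed block stretches every vector by at least $\tau$. Let $\mathbb S$ be its sphere of radius $\varrho=c_1\sqrt\tau$, with $c_1$ small.

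Each $h\in\mathbb S$ has a feasible point with objective below $g(\lambda^\star+h)+\delta$, and the same point works for nearby $h$. Combine finitely many such points with a partition of unity. By convexity, this gives a continuous feasible selection $Z(h)$. By (14), the points being combined have $b$-components within $C\sqrt\delta$ of each other, so the nonlinearity of $\theta$ contributes only $O(\delta)$. Thus
$$f(Z(h),\lambda^\star+h)\le g(\lambda^\star+h)+C\delta .$$

The Borsuk–Ulam theorem states that a continuous map from an $m$-sphere to $\mathbb R^m$ agrees at some pair of antipodal points. Hence $Z(h)$ and $Z(-h)$ have the same $s_k$ for some $h$. Exchange their first $k$ stages. Both new points are feasible. The sum of their objectives at $\lambda^\star\pm h$ is unchanged, because the past prices agree. Each is therefore still within $C\delta$ of the corresponding value of $g$.

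Apply (14) before and after the exchange. Writing $\nabla^-$ for the gradient in the past prices, we get
$$|\nabla^-g(\lambda^\star+h)-\nabla^-g(\lambda^\star-h)|\le C\sqrt\delta .$$
By Taylor's formula, the left side is at least $2\tau\varrho-C\varrho^3\ge c\tau^{3/2}$. Hence $\delta\ge c\tau^3$. ∎

Convexity was used only to construct $Z(h)$. The bound therefore also holds for nonconvex stagewise programs whose optimal solutions can be chosen continuously in $\lambda$.

**Lemma 3.** *Let $D\ge2$ and $\varepsilon=0$. Suppose that each of the intervals $[\ell+1,k]$ and $[k+1,N]$ contains $(n+1)r_D$ disjoint nonlinear windows. Then there are a price vector $\lambda^\star$ with $|\lambda^\star|_\infty<\eta$, past directions $\lambda^-_\alpha$ and future directions $\lambda^+_\beta$, all independent of $\sigma$, such that for $1\le|\alpha|,|\beta|\le D$,*
$$\nabla^2g(\lambda^\star)[\lambda^-_\alpha,\lambda^+_\beta]=\sigma^{|\alpha|+|\beta|-2}\Big(\mathbb E\big[(\nabla\xi^\alpha)^\top\nabla\xi^\beta\big]+O(\sigma)\Big). \tag{15}$$

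*Proof.* Let $\Phi_i(x,p)=(x,\,p+\nabla(\lambda_i^\top\varphi_i)(x))$. This is the time-one flow of the Hamiltonian $-\lambda_i^\top\varphi_i$. Define
$$\iota_N(y)=(y,\nabla c_N(y)),\qquad\iota_i=\Psi_i\circ\Phi_{i+1}\circ\iota_{i+1}.$$
Differentiating (3) at $u=\pi_i(x)$ shows that
$$\iota_i(y)=\big(X_i(y),\nabla U_i(X_i(y))\big),$$
where $X_i(y)$ is the state at time $i$ on the optimal trajectory ending at $y$. Each $X_i$ is a local diffeomorphism, because $\Psi_i\circ\Phi_{i+1}$ is a diffeomorphism carrying one gradient graph onto the other. Both $X_i$ and $U_i$ depend only on the prices after time $i$.

*Step 1: a manifold of Taylor polynomials.* Let $\mathcal J$ be the manifold of degree-$(D-1)$ Taylor polynomials at $y=0$ of maps $(X(y),\nabla U(X(y)))$, with $X$ a local diffeomorphism. Its coordinates are the Taylor coefficients of $X$ through degree $D-1$ and the derivatives of $U$ of orders $1,\dots,D$ at $X(0)$. Thus $\dim\mathcal J\le(n+1)r_D$. Write $j_i\in\mathcal J$ for the Taylor polynomial of $\iota_i$.

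The flow of a Hamiltonian $h$ acts on $\mathcal J$ by composition and induces a vector field there. Poisson brackets correspond to Lie brackets, up to sign. At a given point, the field depends only on the degree-$D$ Taylor polynomial of $h$. The Hamiltonian
$$h=Y(x)^\top(p-\nabla U(x))-W(x)$$
moves $X$ by $Y\circ X$ and $U$ by $W$, so such fields give every tangent vector.

Let $I$ be a nonlinear window with last time $i$. By Theorem 3, the fields induced by $\mathfrak g_I$ span the tangent space at the value of $j_i$ for $\lambda=0$. They therefore span nearby. Restrict the prices to a small open box in which this holds for all the selected windows.

*Step 2: each window raises the rank.* Regard $j_i$ as a function of some of the prices after $I$, denoted by $\lambda'$, with the others fixed. Let its maximal rank be $m'$, attained at $\lambda'_0$. Now also vary the prices $\lambda_I$ in $I$, and consider the Taylor polynomial at the time just before $I$. Up to a fixed diffeomorphism, it is obtained from $j_i(\lambda')$ by composing flows of the generators of $\mathfrak g_I$.

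Suppose that this new map still has maximal rank $m'$. It then has constant rank near $(\lambda'_0,0)$, so its local image is a submanifold of dimension $m'$. The points $j_i(\lambda')$ fill an open part of this submanifold. Differentiating in $\lambda_I$ at zero shows that all the generators are tangent to that part. So are their brackets, and Step 1 gives $m'=\dim\mathcal J$.

Each nonlinear window therefore raises the maximal rank until it is full. Choose the future prices so that their map to $j_k$ is a submersion. With these fixed, choose the prices in $[\ell+1,k]$ so that their map to $j_\ell$ is a submersion. These choices can be arbitrarily small.

At $\lambda=0$, the derivative of $X_0(0)$ in $\lambda_\ell$ is onto, by (A3) and because $(x_0,x_\ell)$ are phase space coordinates. Set $\lambda_1=\dots=\lambda_{\ell-1}=0$, and use the implicit function theorem to choose a small $\lambda_\ell$ with $X_0(0)=0$. This defines $\lambda^\star$. The map from the past prices to $j_0$ is a submersion at $\lambda^\star$.

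*Step 3: the mixed derivatives.* The optimal state at time $k$ is $G(x_0)$, where $G=X_k\circ X_0^{-1}$. For a future direction $\lambda^+$ and a past direction $\lambda^-$, put
$$W=(\partial_{\lambda^+}U_k)\circ G,\qquad Y=(\partial_{\lambda^-}X_0)\circ X_0^{-1}.$$
Differentiating (3) gives $\partial_{\lambda^+}g=\mathbb E\,W(\sigma\xi)$. Neither $U_k$ nor $X_k$ depends on the past prices, so $\partial_{\lambda^-}G=-(\partial_xG)Y$. For small $\sigma$, it follows that
$$\nabla^2g(\lambda^\star)[\lambda^-,\lambda^+]=-\mathbb E\big[Y(\sigma\xi)^\top\nabla W(\sigma\xi)\big].$$
By the two submersion properties, we can choose $\lambda^+_\beta$ with $W=\text{const}+x^\beta+O_{D+1}$, and $\lambda^-_\alpha$ with $Y=-\nabla x^\alpha+O_D$. This gives (15). ∎

**Theorem 4.** *Let $D\ge2$, and suppose that each of $[\ell+1,k]$ and $[k+1,N]$ contains $(n+1)r_D$ disjoint nonlinear windows.*

*(a) Let $\varepsilon=\kappa\sigma$, where $\kappa\ge0$ lies outside a certain finite set of positive numbers. There is $c>0$ such that, for all small $\sigma$, every stagewise convex program with $m_k\le r_D/2$ has loss at least $c\,\sigma^{12(D-1)}$.*

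*(b) For almost every $(\sigma,\varepsilon)\in(0,\eta)^2$, every lossless stagewise convex program has $m_k\ge r_D$.*

*Proof.* Write $r=r_D$. Let $\mathcal H(\sigma,\varepsilon)$ be the $r\times r$ matrix of the derivatives on the left of (15), now for arbitrary $\varepsilon$. It is analytic by Lemma 1. The Gram matrix on the right of (15) is positive definite, because $\xi$ has a density. Hence
$$\det\mathcal H(\sigma,0)=\sigma^e(c_0+O(\sigma)),\qquad c_0>0,\qquad e=2\sum_\alpha(|\alpha|-1)\le2(D-1)r .$$
A nonzero analytic function vanishes only on a null set. Lemma 2 with $m=r-1$ therefore proves (b).

The coefficient of $\sigma^e$ in $\det\mathcal H(\sigma,\kappa\sigma)$ is a polynomial in $\kappa$ that is nonzero at $\kappa=0$. Away from its roots, $|\det\mathcal H|\ge c\sigma^e$ for small $\sigma$.

Let $m=\lfloor r/2\rfloor$, and let $\tau$ be the $(m+1)$-th singular value of $\mathcal H$. All singular values are bounded, so $|\det\mathcal H|\le C\tau^{r-m}$. This gives $\tau\ge c\sigma^{4(D-1)}$. The directions in (15) are fixed, so the full past–future block satisfies the same bound with another constant. Lemma 2 proves (a). ∎

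For time-invariant data, either all windows are linear or all are nonlinear. In the second case the upper and lower bounds combine as follows.

**Corollary 1.** *Let the data and the noise law be time-invariant, with nonlinear windows.*

*(a) Let $D\ge4$ be even, take $\rho,\eta$ as in Section III, and fix $N\ge\ell+2(\ell+2)(n+1)r_{2D}$. Let $\varepsilon=\kappa\sigma$, with $\kappa$ outside a finite set. For small $\sigma$, the infimum of the loss over stagewise convex programs of width at most $r_D$ lies between $c\,\sigma^{24D}$ and $C\sigma^D$.*

*(b) For almost every fixed $(\sigma,\varepsilon)\in(0,\eta)^2$, the least width of a lossless stagewise convex program is $\Theta(N)$ as $N\to\infty$.*

*Proof.* The number of monomials of degree $j$ is nondecreasing in $j$, so $r_D\le r_{2D}/2$. Part (a) follows from Theorem 1, its analytic version, and Theorem 4(a) with $2D$ in place of $D$.

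For (b), apply Theorem 4(b) with the largest $D$ such that $\ell+2(\ell+2)(n+1)r_D\le N$. Since $r_{D+1}/r_D$ is bounded, $r_D\ge cN$ for large $N$, with $c$ depending only on $n$ and $\ell$. The box $(0,\eta)^2$ does not depend on $N$, and a countable union of null sets is null.

For the upper bound, take $\theta_k$ to be the identity and $s_k=(b_1,\dots,b_k)$. At the last stage, require the statistics and total cost to be achievable by an admissible policy. This constraint is convex because policies may be randomized. The program is lossless and has width at most $dN$. ∎

For fixed $n$, accuracy of order $D$ on all horizons and at generic noise ratios thus requires, and is achieved with, width $\Theta(D^n)$.

## VI. Examples and Problem Size Analysis

Consider first the Euler discretization of the quadrotor in [7], at hover. Its state consists of position, velocity and attitude $q$, and its inputs are the thrust and the body rates. Assumption (A2) holds with $n=9$ and $\ell=3$.

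Differentiating (11a) in $u$ shows that, in a linear window, the range of $\partial_uF_k$ depends only on the next state. For the quadrotor this range is
$$\{0\}\times\operatorname{span}\{R(q)e_3\}\times\mathbb R^3,$$
where $R(q)e_3$ is the thrust direction. For any small tilt $q$, one can choose the body rates, velocity and position so that the next state is the hover state. The range nevertheless changes with the tilt. Every window is therefore nonlinear, for every cost and every choice of statistics satisfying (A1) and (A3). By Corollary 1, for almost all small uncertainty levels, no choice of shared variables gives this model a lossless stagewise convex program of bounded width.

Feedback linearizability does not remove the obstruction. Take
$$x^+=x+x^2+u+\varepsilon w,\qquad c_k=\tfrac12(x^2+u^2),\qquad\varphi_k=(x,x^2).$$
In a linear window the statistics force $\chi_k=x$. With the cost written as a function of $(x,x^+)$ at zero noise, (11b) requires its mixed derivative to be $-1$. The actual derivative is $-1-2x$. Thus the SDP (5) attains order $D$ for this system, and by Corollary 1 no convex program of its width attains an order above $24D$.

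The bounds also apply to linear systems. Take the planar triple integrator of [7], with positive definite cost matrices, and add one third moment to the statistics at each step. The dimension of $\mathcal V_k$ is then too large for any window to be linear. For almost all small uncertainty levels, the lossless width rises from at most $27$ to $\Theta(N)$.

Table I lists the widths for the three examples.

**Table I.** Number of variables shared by consecutive steps.

| System | $n$ | Mean and covariance | Order $D=4$ | Order $D=6$ |
|---|---|---|---|---|
| Scalar example | 1 | 2 | 4 | 6 |
| Triple integrator | 6 | 27 | 209 | 923 |
| Quadrotor | 9 | 54 | 714 | 5004 |

The optimality statement concerns the width. The size of the matrix inequalities within each step and the factor 24 have not been optimized. The results do not cover unbounded noise, large deviations from the nominal trajectory, or exact chance constraints. They also give no lower bound when all windows are linear and the only nonlinearity is in the noise or the terminal cost.
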